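\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\rm E}^{a,b}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\bg}{{\boldsymbol{\gamma}}}
\newcommand{\oX}{\overline{X}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\keywords{weak optimal transport, total variation, duality, minimax theorem}

\begin{document}
\title[Duality for weak total variation transport]
{A short proof and a correction of the duality for weak optimal total
variation transport problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chung and Trinh stated a Kantorovich duality for weak optimal total variation
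transport problems on locally compact Polish spaces. We show that their
statement is false in general, even for a bounded continuous cost on the real
line. We then give a short minimax proof of their formula, on arbitrary Polish
spaces, for exactly those costs for which it is true. These include all their
costs when the target space is compact, and all classical costs. Finally, we
prove that the formula holds for every one of their costs, with the supremum
attained, if Borel potentials are allowed.
\end{abstract}
\maketitle

\section{Introduction}
Two extensions of the Monge--Kantorovich problem have received much attention
since the 2010s. In weak transport \cite{GRST,ABC,BBP}, the cost of a point
depends nonlinearly on the distribution to which it is sent. In unbalanced
transport \cite{PR,LMS}, the marginal constraints give way to penalties. Chung
and Trinh combined the two in \cite{CT2}, and treated total variation penalties
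in \cite{CT}. We begin by recalling the latter problem.

Throughout the paper, $X_1,X_2$ are nonempty Polish spaces, $a,b>0$, and
$C:X_1\times\cP(X_2)\to[0,\infty]$ is lower semi-continuous, and convex in its
second variable. Here $\cP(X)\subset\cM(X)$ are the spaces of probability
measures and of finite nonnegative Borel measures on $X$. A plan
$\bg\in\cM(X_1\times X_2)$ has marginals $\gamma_1,\gamma_2$ and a
disintegration $(\gamma_x)_{x\in X_1}$ with respect to $\gamma_1$. For
$\mu_i\in\cM(X_i)$, put
\begin{align*}
\E(\bg|\mu_1,\mu_2)&:=a|\mu_1-\gamma_1|+a|\mu_2-\gamma_2|
   +b\int_{X_1}C(x,\gamma_x)\,d\gamma_1(x),\\
\E(\mu_1,\mu_2)&:=\inf_{\bg\in\cM(X_1\times X_2)}\E(\bg|\mu_1,\mu_2),
\end{align*}
where $|\cdot|$ is the total variation norm. The dual constraint on a pair of
functions $(\varphi_1,\varphi_2)$ is
\begin{equation}\label{F-constraint}
\varphi_1(x)+q(\varphi_2)\le b\,C(x,q)
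\quad\text{for all }x\in X_1,\ q\in\cP(X_2).
\end{equation}
Let $I(u):=\min\{u,a\}$ for $u\ge-a$, and $J(u):=\max\{u,-a\}$ for $u\le a$.
Define two subsets of $C_b(X_1)\times C_b(X_2)$ by
\begin{align*}
\Phi_I&:=\{(\varphi_1,\varphi_2):\ \varphi_1,\varphi_2\ge-a
 \text{ and }(\varphi_1,\varphi_2)\text{ satisfies }\eqref{F-constraint}\},\\
\Phi_J&:=\{(\varphi_1,\varphi_2):\ \varphi_1,\varphi_2\le a
 \text{ and }(J(\varphi_1),J(\varphi_2))\text{ satisfies }\eqref{F-constraint}\}.
\end{align*}
The main theorem of Chung and Trinh \cite[Theorem 1.1]{CT} asserts that, if
$X_1,X_2$ are locally compact, then for all $\mu_1,\mu_2$
\begin{equation}\label{F-duality}
\E(\mu_1,\mu_2)
=\sup_{\Phi_I}\sum_{i=1}^2\int_{X_i}I(\varphi_i)\,d\mu_i
=\sup_{\Phi_J}\sum_{i=1}^2\int_{X_i}\varphi_i\,d\mu_i .
\end{equation}
\emph{This assertion cannot be proved as stated, because it is false.}

\begin{example}\label{E-gap}
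Let $X_1=X_2=\R$, $a=b=1$, $\mu_1=2\delta_0$, $\mu_2=\delta_0$, and
\[
C(x,q):=\Big|\int_\R\cos(xy)\,dq(y)\Big|.
\]
This cost is bounded, jointly continuous, and convex in $q$. Since
$C(0,\cdot)=1$, a plan with $\gamma_1(\{0\})=m$ costs at least $|2-m|+m$. Hence
$\E(\mu_1,\mu_2)\ge2$.

Now let $(\varphi_1,\varphi_2)\in\Phi_I$. For $x\ne0$ and
$q=\frac12(\delta_0+\delta_{\pi/x})$ we have $C(x,q)=0$, so
\[
2\varphi_1(x)+\varphi_2(0)\le-\varphi_2(\pi/x)\le1.
\]
Letting $x\to0$ and using $I(u)\le u$, we see that the first supremum in
\eqref{F-duality} is at most $1$.
\end{example}

Our main result proves \eqref{F-duality} for every cost for which it is valid,
and does not need local compactness. The only obstruction is the one in the
example, which is already visible when $\mu_1$ is a Dirac mass.

\begin{thm}\label{T-main}
The following statements are equivalent.
\begin{enumerate}
\item Formula \eqref{F-duality} holds for all $\mu_i\in\cM(X_i)$, $i=1,2$.
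\item The function $(x,p)\mapsto\E(\delta_x,p)$ is lower semi-continuous on
$X_1\times\cM(X_2)$.
\item Whenever $x_n\to x$ in $X_1$, $p_n\to p$ in $\cM(X_2)$ and
$p_n\le q_n\in\cP(X_2)$, one has
\[
\E(\delta_x,p)\le a(1-|p|)+b\liminf_{n\to\infty}C(x_n,q_n).
\]
\end{enumerate}
\end{thm}

In the following cases, condition (3) is checked by writing down one plan.

\begin{cor}\label{C-cases}
Formula \eqref{F-duality} holds for all $\mu_1,\mu_2$ if either
\begin{enumerate}
\item[(i)] $X_2$ is compact or, more generally, for each compact $N\subset X_1$
the set $\{q: b\,C(x,q)<2a\text{ for some }x\in N\}$ is tight; or
\item[(ii)] $C(x,q)=\int c(x,y)\,dq(y)$ for a lower semi-continuous
$c:X_1\times X_2\to[0,\infty]$.
\end{enumerate}
\end{cor}

The applications in \cite{CT} to partial transport, generalized Wasserstein
distances and barycenters invoke \eqref{F-duality} only in case (ii).

Instead of restricting the cost, one can enlarge the class of potentials. Let
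$\Phi_B$ be the set of pairs of Borel functions $\varphi_i:X_i\to[-a,a]$
satisfying \eqref{F-constraint}. The next result is not used in the proof of
Theorem \ref{T-main}.

\begin{thm}\label{T-Borel}
With no further assumption on $C$, for all $\mu_i\in\cM(X_i)$ we have
\[
\E(\mu_1,\mu_2)=\max_{\Phi_B}\sum_{i=1}^2\int_{X_i}\varphi_i\,d\mu_i .
\]
\end{thm}

Let us compare our proof with earlier ones. The argument in \cite{CT} reduces to
plans with $\gamma_i\le\mu_i$, which is the faulty step (Remark \ref{R-error}).
It then constructs optimal plans, proves that $\E$ is convex and lower
semi-continuous, and computes its biconjugate. When both spaces are compact, a
duality for general entropies is obtained in \cite[Theorem 1.2]{CT2} by a
minimax argument over plans, modelled on \cite[Theorem 4.11]{LMS}. Both routes
rest on the lower semi-continuity of $\bg\mapsto\int C(x,\gamma_x)\,d\gamma_1$,
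a result of Backhoff-Veraguas, Beiglb\"ock and Pammer
\cite[Proposition 2.8]{BBP} proved through tightness of measures on measures. A
version of that result also underlies the balanced duality in \cite{BPRS}.

We apply the minimax theorem instead to measures on the compactified epigraph of
the cost. There the cost is a coordinate, and the Lagrangian is affine and
continuous in each variable. Thus Theorem \ref{T-main} needs no semi-continuity
theorem for plans, no tightness estimate, no optimal plan and no conjugate
function.

Several ideas are borrowed. Lifting plans to $X_1\times\cP(X_2)$ and returning
by Jensen's inequality comes from \cite[Lemma 2.1]{BBP}, and measurable
selection is also used in \cite[Section 3]{BBP}. Savar\'e and Sodini \cite{SS}
recover unbalanced transport costs from their values on Dirac masses, which is
close in spirit to Theorem \ref{T-main}. For Theorem \ref{T-Borel} we use
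Kellerer's capacity method \cite{Kel}, in the form that Ambrosio, Di Marino and
Savar\'e gave it for moduli of families of measures
\cite[Proposition 3.2 and Theorem 5.1]{ADS}.

Section 2 fixes notation and states the classical tools. Theorem \ref{T-main}
and Corollary \ref{C-cases} are proved in section 3, and Theorem \ref{T-Borel}
in section 4.

\section{Preliminaries}
Let $X$ be a Polish space. We write $\mu(f):=\int f\,d\mu$ and give $\cM(X)$ the
topology of convergence against $C_b(X)$. Then $\cM(X)$ and $\cP(X)$ are Polish,
and their Borel $\sigma$-algebras are generated by the maps $\mu\mapsto\mu(A)$,
$A$ Borel. If $X$ is compact, so are $\cP(X)$ and $\{\mu\in\cM(X):|\mu|\le m\}$.
For a finite signed measure $\sigma$ we have
$|\sigma|=\sup\{\sigma(f):f\in C_b(X),\ \|f\|_\infty\le1\}$.

The space $X$ embeds as a Borel subspace of a compact metric space $\oX$, for
instance its closure in the Hilbert cube. We regard measures on $X$ as measures
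on $\oX$ concentrated on $X$. By the portmanteau theorem, $\cM(X)$ is then a
topological subspace of $\cM(\oX)$.

We use three classical theorems, the last one only in section 4.

\begin{thm}[Minimax theorem \cite{Sion}]\label{T-minimax}
Let $S,T$ be nonempty convex subsets of Hausdorff topological vector spaces,
with $S$ compact. If $L:S\times T\to\R$ is affine and continuous in each
variable, then $\min_S\sup_TL=\sup_T\min_SL$.
\end{thm}

\begin{thm}[Measurable selection {\cite[Theorems 18.1 and 21.10]{Kec}}]
\label{T-selection}
Let $Z,W$ be Polish spaces, $\Lambda\in\cM(Z)$, and $R\subset Z\times W$ a Borel
set whose section over $\Lambda$-almost every $z$ is nonempty. Then there is a
Borel map $w:Z\to W$ with $(z,w(z))\in R$ for $\Lambda$-almost every $z$.
\end{thm}

\begin{thm}[Choquet's theorem {\cite[III.28]{DM}}]\label{T-Choquet}
Let $\kappa$ be a nondecreasing real function on the subsets of a compact metric
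space. Assume that $\kappa$ is continuous along increasing sequences of sets and
along decreasing sequences of compact sets. Then
$\kappa(A)=\sup\{\kappa(K):K\subset A\text{ compact}\}$ for every Borel set $A$.
\end{thm}

\section{Duality for weak optimal total variation transport problems}
Fix $\mu_i\in\cM(X_i)$. For $\varphi=(\varphi_1,\varphi_2)$ put
$V(\varphi):=\mu_1(\varphi_1)+\mu_2(\varphi_2)$. Let $\Phi$ be the set of
continuous pairs in $\Phi_B$, and let $D:=\sup_\Phi V$.

\begin{lem}\label{L-easy}
Both suprema in \eqref{F-duality} equal $D$, and
$D\le\sup_{\Phi_B}V\le\E(\mu_1,\mu_2)$.
\end{lem}
\begin{proof}
On $[-a,a]$ both $I$ and $J$ are the identity, so $\Phi\subset\Phi_I\cap\Phi_J$
and both suprema are at least $D$. They are at most $D$ because $I$ maps
$\Phi_I$ into $\Phi$, $J$ maps $\Phi_J$ into $\Phi$, and $J(u)\ge u$. For
$\varphi\in\Phi_B$ and any plan $\bg$,
\[
V(\varphi)=\sum_{i=1}^2(\mu_i-\gamma_i)(\varphi_i)
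+\int\big(\varphi_1(x)+\gamma_x(\varphi_2)\big)\,d\gamma_1(x)
\le\E(\bg|\mu_1,\mu_2).\qedhere
\]
\end{proof}

\begin{lem}\label{L-Jensen}
If $\Theta\in\cM(X_1\times\cP(X_2))$ and
$\bg=\int\delta_x\otimes r\,d\Theta(x,r)$, then
$\int C(x,\gamma_x)\,d\gamma_1\le\int C\,d\Theta$.
\end{lem}
\begin{proof}
The first marginal of $\Theta$ is $\gamma_1$. If $(\Theta_x)$ is the
corresponding disintegration, we may take $\gamma_x=\int r\,d\Theta_x(r)$. Being
convex and lower semi-continuous, $C(x,\cdot)$ is a supremum of functions
$r\mapsto r(g)$ with $g\in C_b(X_2)$. Hence
$C(x,\gamma_x)\le\int C(x,r)\,d\Theta_x(r)$. Integrate against $\gamma_1$.
\end{proof}

Consider the compact metrizable space $Z:=\oX_1\times\cP(\oX_2)\times[0,2a]$ and
its Borel subset
\[
G:=\{(x,q,t)\in X_1\times\cP(X_2)\times[0,2a]:\ b\,C(x,q)\le t\}.
\]
From now on a \emph{pair} $\varphi$ consists of two Borel functions
$\varphi_i:\oX_i\to[-a,a]$. Put
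\[
h_\varphi(x,q,t):=\varphi_1(x)+q(\varphi_2)-t,
\]
and call $\varphi$ \emph{admissible on} $A\subset Z$ if $h_\varphi\le0$ on $A$.
A pair admissible on $G$ restricts to an element of $\Phi_B$, since
\eqref{F-constraint} is automatic where $b\,C>2a$.

Let $D_c(A)$ be the supremum of $V$ over continuous pairs admissible on $A$. For
a continuous pair $\varphi$ and $\eps\ge0$,
\begin{equation}\label{F-shift}
h_\varphi\le\eps\text{ on }A\quad\Longrightarrow\quad
V(\varphi)-\eps|\mu_1|\le D_c(A).
\end{equation}
Indeed, $(\max\{\varphi_1-\eps,-a\},\varphi_2)$ is then admissible on $A$,
because $-a+q(\varphi_2)\le0\le t$.

For $\Lambda\in\cM(Z)$, put $\Lambda_1:=\int\delta_x\,d\Lambda$,
$\Lambda_2:=\int q\,d\Lambda$, and
\[
F(\Lambda):=a|\mu_1-\Lambda_1|+a|\mu_2-\Lambda_2|+\int t\,d\Lambda .
\]

\begin{lem}\label{L-key}
For every compact $K\subset Z$ there is $\Lambda\in\cM(K)$ with
$F(\Lambda)\le D_c(K)$.
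\end{lem}
\begin{proof}
Apply Theorem \ref{T-minimax} to $S:=\{\Lambda\in\cM(K):|\Lambda|\le|\mu_1|\}$,
the set $T$ of continuous pairs with the uniform norm, and
\begin{equation}\label{F-L}
L(\Lambda,\varphi):=\sum_{i=1}^2(\mu_i-\Lambda_i)(\varphi_i)+\int t\,d\Lambda
=V(\varphi)-\int h_\varphi\,d\Lambda .
\end{equation}
The first expression gives $\sup_TL(\Lambda,\cdot)=F(\Lambda)$. The second gives
$\min_SL(\cdot,\varphi)=V(\varphi)-\eps|\mu_1|$, where $\eps$ is the least
nonnegative upper bound of $h_\varphi$ on $K$. By \eqref{F-shift} this is at
most $D_c(K)$.
\end{proof}

If $\Lambda$ is concentrated on $G$, the plan $\int\delta_x\otimes q\,d\Lambda$
has marginals $\Lambda_1,\Lambda_2$, so Lemma \ref{L-Jensen} gives
\begin{equation}\label{F-onG}
\E(\mu_1,\mu_2)\le F(\Lambda).
\end{equation}
When $X_1$ and $X_2$ are compact, so is $G$, and \eqref{F-duality} is already
proved by taking $K=G$. In general we take the closure of $G$, and it remains to
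remove the mass at infinity.

\begin{proof}[Proof of Theorem \ref{T-main}]
(1)$\Rightarrow$(2). By \eqref{F-duality}, $\E(\delta_x,p)$ is a supremum of
continuous functions $\varphi_1(x)+p(\varphi_2)$.

(2)$\Rightarrow$(3). The plan $\delta_{x_n}\otimes q_n$ shows that
$\E(\delta_{x_n},p_n)\le a(1-|p_n|)+b\,C(x_n,q_n)$.

(3)$\Rightarrow$(1). By Lemma \ref{L-easy}, it suffices to show
$\E(\mu_1,\mu_2)\le D$.

\emph{Step 1.} Let $K$ be the closure of $G$ in $Z$. Lemma \ref{L-key} gives
$\Lambda\in\cM(K)$ with $F(\Lambda)\le D_c(K)\le D$. Delete the part of
$\Lambda$ where $x\notin X_1$, and let $m$ be its mass. This lowers
$|\mu_1-\Lambda_1|$ by $m$, raises $|\mu_2-\Lambda_2|$ by at most $m$, and does
not raise the last term of $F$. So we may assume that $\Lambda$ is concentrated
on $K':=\{(x,q,t)\in K:x\in X_1\}$.

\emph{Step 2.} Fix $\eps>0$. Let $(x,q,t)\in K'$ and $p:=q|_{X_2}$. We claim that
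there are $s\ge0$ and $r\in\cP(X_2)$ such that, with $0\cdot\infty=0$,
\begin{equation}\label{F-local}
a|1-s|+a|p-sr|+bs\,C(x,r)\le a(1-|p|)+t+\eps .
\end{equation}
Take $(x_n,q_n,t_n)\in G$ converging to $(x,q,t)$, and continuous functions
$\chi_k:\oX_2\to[0,1]$ converging to $1_{X_2}$ in $L^1(q)$. In the metrizable
space $\cM(\oX_2)$ we have $\lim_k\lim_n\chi_kq_n=p$, so $\chi_kq_{n_k}\to p$ for
some $n_k\to\infty$. All these measures are concentrated on $X_2$, so the
convergence holds in $\cM(X_2)$. As $\chi_kq_{n_k}\le q_{n_k}$, condition (3)
yields
\[
\E(\delta_x,p)\le a(1-|p|)+t .
\]
Take an $\eps$-optimal plan for $\E(\delta_x,p)$. As in Step 1, deleting its part
outside $\{x\}\times X_2$ does not raise its cost. What remains has the form
$s\,\delta_x\otimes r$, and its cost is the left side of \eqref{F-local}. This
proves the claim.

\emph{Step 3.} Both sides of \eqref{F-local} are Borel in $(x,q,t,s,r)$. By
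Theorem \ref{T-selection}, we can choose $s$ and $r$ as Borel functions of
$(x,q,t)$ so that \eqref{F-local} holds $\Lambda$-almost everywhere. In
particular $s$ is essentially bounded. Put
\[
\bg:=\int s\,\delta_x\otimes r\,d\Lambda,\qquad
\beta:=\int p\,d\Lambda=\Lambda_2|_{X_2}.
\]
Since $\mu_2$ is concentrated on $X_2$, we have
$|\mu_2-\Lambda_2|=|\mu_2-\beta|+\int(1-|p|)\,d\Lambda$. Use the triangle
inequality, Lemma \ref{L-Jensen} for the image of $s\Lambda$ under $(x,r)$, and
then \eqref{F-local}:
\begin{align*}
\E(\bg|\mu_1,\mu_2)
&\le a|\mu_1-\Lambda_1|+a|\mu_2-\beta|\\
&\qquad+\int\big(a|1-s|+a|p-sr|+bs\,C(x,r)\big)\,d\Lambda\\
&\le F(\Lambda)+\eps|\Lambda|\le D+\eps|\Lambda| .
\end{align*}
As $\Lambda$ does not depend on $\eps$, we conclude that $\E(\mu_1,\mu_2)\le D$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C-cases}]
We check condition (3). Passing to a subsequence, we may assume that
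$b\,C(x_n,q_n)$ converges to its lower limit $\ell\in[0,\infty]$.

(i) If $\ell\ge2a$, use the null plan, which costs $a(1+|p|)\le2a$. Otherwise
$(q_n)$ is tight, and by Prokhorov's theorem a subsequence converges to some
$q\in\cP(X_2)$. Then $q\ge p$, and $\delta_x\otimes q$ costs
$a(1-|p|)+b\,C(x,q)\le a(1-|p|)+\ell$.

(ii) The map $(x,p)\mapsto\delta_x\otimes p$ is continuous, so
$(x,p)\mapsto\int c(x,y)\,dp(y)$ is lower semi-continuous on
$X_1\times\cM(X_2)$. Since $c\ge0$ and $p_n\le q_n$, the plan $\delta_x\otimes p$
costs $a(1-|p|)+b\int c(x,y)\,dp(y)\le a(1-|p|)+\ell$.
\end{proof}

\begin{remark}\label{R-error}
According to \cite[Lemma 3.1]{CT}, it is enough to minimize over plans with
$\gamma_i\le\mu_i$. However, trimming the second marginal changes the measures
$\gamma_x$ and may raise a weak cost. In the setting of Example \ref{E-gap},
replace $\mu_1$ by $2\delta_x$ with $x\ne0$. The plan
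$\delta_x\otimes(\delta_0+\delta_{\pi/x})$ costs $1$. The plans with
$\gamma_i\le\mu_i$ are $s\delta_{(x,0)}$ with $0\le s\le1$, and they cost
$3-s\ge2$.
\end{remark}

\section{The dual problem with Borel potentials}
We keep the notation of section 3. The idea is now to approximate $G$ by compact
sets from inside, where \eqref{F-onG} applies. For $A\subset Z$, let $D_B(A)$ be
the supremum of $V$ over all pairs admissible on $A$. The set function $D_B$ is
nonincreasing, with values in $[0,a|\mu_1|+a|\mu_2|]$.

\begin{lem}\label{L-compact}
If $K\subset Z$ is compact then $D_B(K)=D_c(K)$. If compact sets $K_n$ decrease
to $K$ then $D_B(K_n)\to D_B(K)$.
\end{lem}
\begin{proof}
Take $\Lambda$ from Lemma \ref{L-key}. Identity \eqref{F-L} also holds for Borel
pairs, so every pair admissible on $K$ satisfies
$V(\varphi)\le L(\Lambda,\varphi)\le F(\Lambda)\le D_c(K)$. This proves the first
assertion.

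Let $\varphi$ be continuous and admissible on $K$, and let $\eps>0$. The open set
$\{h_\varphi<\eps\}$ contains $K_n$ for large $n$, and then
$D_c(K_n)\ge V(\varphi)-\eps|\mu_1|$ by \eqref{F-shift}. Thus
$\lim_nD_c(K_n)\ge D_c(K)$. The reverse inequality follows from monotonicity.
\end{proof}

\begin{lem}\label{L-increasing}
If sets $A_n\subset Z$ increase to $A$, then $D_B(A_n)\to D_B(A)$, and the
supremum defining $D_B(A)$ is attained.
\end{lem}
\begin{proof}
Let $\ell:=\lim_nD_B(A_n)\ge D_B(A)$, and choose $\varphi^n$ admissible on $A_n$
with $V(\varphi^n)\to\ell$. A subsequence converges weakly in
$L^2(\mu_1)\times L^2(\mu_2)$. By Mazur's lemma and a further extraction, there
are finite convex combinations $\psi^n$ of $\{\varphi^k:k\ge n\}$ such that
$\psi_i^n$ converges $\mu_i$-almost everywhere for $i=1,2$. Each $\psi^n$ is
admissible on $A_n$, and $V(\psi^n)\to\ell$.

Define $\psi_i:=\liminf_n\psi_i^n$ at every point of $\oX_i$. Dominated
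convergence gives $V(\psi)=\ell$. Fatou's lemma gives
$h_\psi\le\liminf_nh_{\psi^n}\le0$ on $A$. Hence
$\ell=V(\psi)\le D_B(A)\le\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-Borel}]
By Lemmas \ref{L-compact} and \ref{L-increasing}, Theorem \ref{T-Choquet} applies
to $\kappa=-D_B$. Therefore
\[
D_B(G)=\inf\{D_c(K):K\subset G\text{ compact}\}\ge\E(\mu_1,\mu_2),
\]
where the inequality comes from Lemma \ref{L-key} and \eqref{F-onG}. By Lemma
\ref{L-increasing} with $A_n=G$, some pair admissible on $G$ has value $D_B(G)$.
Its restriction belongs to $\Phi_B$, and Lemma \ref{L-easy} finishes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABC} J.-J. Alibert, G. Bouchitt\'e and T. Champion, \emph{A new class of
costs for optimal transport planning}, European J. Appl. Math. 30 (2019).

\bibitem{ADS} L. Ambrosio, S. Di Marino and G. Savar\'e, \emph{On the duality
between $p$-modulus and probability measures}, J. Eur. Math. Soc. 17 (2015);
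arXiv:1311.1381.

\bibitem{BBP} J. Backhoff-Veraguas, M. Beiglb\"ock and G. Pammer,
\emph{Existence, duality, and cyclical monotonicity for weak transport costs},
Calc. Var. Partial Differential Equations 58 (2019); arXiv:1809.05893.

\bibitem{BPRS} M. Beiglb\"ock, G. Pammer, L. Riess and S. Schrott, \emph{The
fundamental theorem of weak optimal transport}, arXiv:2501.16316.

\bibitem{CT} N.-P. Chung and T.-S. Trinh, \emph{Weak optimal total variation
transport problems and generalized Wasserstein barycenters}, arXiv:1909.05517,
version of January 2021. All our references are to this version. We have not
compared it with the journal version, \emph{Unbalanced optimal total variation
transport problems and generalized Wasserstein barycenters}, Proc. Roy. Soc.
Edinburgh Sect. A, published online in June 2021.

\bibitem{CT2} N.-P. Chung and T.-S. Trinh, \emph{Weak optimal entropy transport
problems}, arXiv:2101.04986, version of January 2021.

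\bibitem{DM} C. Dellacherie and P.-A. Meyer, \emph{Probabilities and Potential},
North-Holland, 1978.

\bibitem{GRST} N. Gozlan, C. Roberto, P.-M. Samson and P. Tetali,
\emph{Kantorovich duality for general transport costs and applications},
J. Funct. Anal. 273 (2017).

\bibitem{Kec} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer,
1995.

\bibitem{Kel} H. G. Kellerer, \emph{Duality theorems for marginal problems},
Z. Wahrsch. Verw. Gebiete 67 (1984), 399--432.

\bibitem{LMS} M. Liero, A. Mielke and G. Savar\'e, \emph{Optimal
entropy-transport problems and a new Hellinger--Kantorovich distance between
positive measures}, Invent. Math. 211 (2018).

\bibitem{PR} B. Piccoli and F. Rossi, \emph{Generalized Wasserstein distance and
its application to transport equations with source}, Arch. Ration. Mech. Anal.
211 (2014).

\bibitem{SS} G. Savar\'e and G. E. Sodini, \emph{A relaxation viewpoint to
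unbalanced optimal transport: duality, optimality and Monge formulation},
arXiv:2401.00542.

\bibitem{Sion} M. Sion, \emph{On general minimax theorems}, Pacific J. Math. 8
(1958), 171--176.
\end{thebibliography}
\end{document}
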